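# Achieving Asymptotic Optimality in Multi-Parameter Exponential Family Bandits using Trimmed KL-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits whose rewards come from a $d$-parameter exponential family. The classical policy for this model is the KL-UCB index of Burnetas and Katehakis. Suitably tuned, it attains their regret lower bound when $d=1$ and in a few special families. It has been unknown what correction, if any, makes it optimal in general.

We settle this question for the following correction: delete the $c$ largest terms from the log-likelihood ratio that defines the index. With exploration function $\ln t$, the resulting policy is asymptotically optimal in every family of dimension at most $d$ **if and only if $c>\lfloor d/2\rfloor$**. At $c=\lfloor d/2\rfloor$, adding $3\ln\ln t$ restores optimality. Below this value, no sublinear exploration function does. No compactness or variance bound is assumed. The main tool is a distribution-free exponential moment inequality for the trimmed likelihood ratio. We also show that reducing the pull count, the correction used in earlier work, can leave nearly linear regret already when $d=2$.

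## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among actions with unknown reward distributions and observes only the reward of the chosen action. Formally, at round $t$ the learner pulls an arm $I_t\in[K]$ and receives a reward drawn from that arm. We assume that every arm belongs to a known exponential family, with densities

$$p_\theta(y)=\exp\big(\langle\theta,\phi(y)\rangle-b(\theta)\big),\qquad \theta\in\Theta\subset\mathbb R^d,\tag{1}$$

with respect to a base measure $\nu$ on $\mathbb R$. The Gaussian, Gamma, Beta and log-normal families with both parameters unknown are examples with $d=2$.

Let arm $a$ have parameter $\theta_a$, mean $\mu_a=\mu(\theta_a)$ and gap $\Delta_a=\mu_{\max}-\mu_a$. If $N_{T,a}$ is its number of pulls in $T$ rounds, then $\mathrm{Regret}(T)=\sum_a\Delta_a\mathbb E N_{T,a}$. Any policy whose regret is $o(T^\alpha)$ on all instances for all $\alpha>0$ satisfies, for each suboptimal arm,

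$$\liminf_{T\to\infty}\frac{\mathbb E N_{T,a}}{\ln T}\ge\frac1{\mathcal K(\theta_a,\mu_{\max})},\qquad \mathcal K(\theta,u)=\inf\{\mathrm{KL}(\theta,\eta):\mu(\eta)>u\}\tag{2}$$

(Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

To match (2), Burnetas and Katehakis proposed the index now called KL-UCB:

$$\sup\{\mu(\theta):N_{t-1,a}\,\mathrm{KL}(\hat\theta_a,\theta)\le f(t)\},\qquad f(t)=\ln t.$$

Their analysis assumes a tail condition on the index. Cappé et al. (2013) proved optimality for $d=1$ with $f(t)=\ln t+3\ln\ln t$. For two-parameter Gaussians, Cowan et al. (2018) disproved the tail condition and obtained optimality by replacing $N_{t-1,a}$ with $N_{t-1,a}-2$. They left undecided whether the original policy is optimal. For general $d$, Maillard (2018) bounded the relevant probability while the estimate stays in a well-conditioned region. To our knowledge, no version of the index has been proved optimal in general families (see Table 1).

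**Our contributions.** We study Trimmed KL-UCB, which omits the $c$ largest terms from the log-likelihood ratio. Put $m=\lfloor d/2\rfloor$. We prove:

- **Asymptotic optimality** (Theorem 1, Corollary 1). The policy attains (2) if $c>m$ and $f(t)=\ln t$, or if $c=m$ and $f(t)=\ln t+3\ln\ln t$.
- **A distribution-free inequality** (Theorem 2). For $c>m$, the maximized trimmed likelihood ratio of $k$ observations has expectation $O(k^{d+1})$, uniformly over families and parameters.
- **Sharpness** (Theorem 3, Corollary 2). Neither condition on $c$ can be weakened. In particular, the original Gaussian policy of Burnetas and Katehakis has regret $\Omega(\sqrt T)$.
- **Failure of count corrections** (Theorem 4). In a two-parameter family on $[0,1]$, the untrimmed index has regret $\Omega(T/f(T))$, however the pull count is rescaled.

**Our techniques.** We start from an idea of Qin, Jun and Zhang (2025), who build on Jin et al. (2022). For $d=1$, they charge the cost of underestimating the best arm to an exponential moment of the empirical divergence. They observe that this moment can diverge at inverse temperature $k$ but is finite at $k-1$. Their calculation amounts to

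$$\mathbb E\, e^{(k-1)\mathrm{KL}(\hat\theta_k,\theta)}=O(k).$$

Thus giving up one observation suffices when $d=1$.

In higher dimension, one must decide which observations to give up and how many. A single observation can carry an arbitrarily large likelihood ratio, so we remove the most influential ones. We then bound the moment by counting the subsets of a Poisson process that lie below a hyperplane. The number $\lfloor d/2\rfloor$ is the exponent in the upper bound theorem for polytopes.

**Table 1.** Guarantees for KL-UCB indices. "No" means that the index fails in some family of the stated class.

| Analysis | Families | Correction | $f(t)$ | Optimal |
|---|---|---|---|---|
| Cappé et al. (2013) | regular, $d=1$ | none | $\ln t+3\ln\ln t$ | Yes |
| Cowan et al. (2018) | Gaussian | count $N-2$ | $\ln t$ | Yes |
| Maillard (2018) | any $d$, localized | none | $\ln t+\xi\ln\ln t$ | crossing bound only |
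| Corollary 1 | dimension $\le d$ | trim $c>m$ | $\ln t$ | Yes |
| Corollary 1 | dimension $\le d$ | trim $c=m$ | $\ln t+3\ln\ln t$ | Yes |
| Theorem 3 | dimension $\le d$ | trim $c=m$ | $\ln t$ | No |
| Theorem 3 | dimension $\le d$ | trim $c<m$ | any $o(t)$ | No |
| Theorem 4 | $d=2$ | any count $L(N)$ | any $O(\ln t)$ | No |

## 2 Preliminaries

Each arm has an i.i.d. sequence of rewards, and its $k$-th pull reveals the $k$-th term. The sequences are independent, and arm 1 is optimal. We write $m=\lfloor d/2\rfloor$ and $D=d+1$.

### 2.1 Exponential families

**Assumption 1.** The set $\Theta$ is open and convex. On $\Theta$, the function $b$ is finite, $\nabla^2b\succ0$, and the mean $\mu(\theta)$ is finite.

This assumption is in force throughout. It implies that $\mu$ is continuous, that $\phi(Y)$ has all moments, and that

$$\mathrm{KL}(\theta,\eta)=b(\eta)-b(\theta)-\langle\eta-\theta,\nabla b(\theta)\rangle.$$

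**Assumption 2.** For each suboptimal arm $a$, the nondecreasing function $\mathcal K(\theta_a,\cdot)$ is left-continuous at $\mu_{\max}$.

Assumption 2 is used only to identify our constant with the one in (2). For given suboptimal arms, it excludes at most countably many values of $\mu_{\max}$. It excludes none if $\Theta=\{b<\infty\}$ and some $\langle v,\phi(y)\rangle$ is strictly increasing in $y$ (Lemma 5). This covers all the examples in Section 1.

We call a policy *asymptotically optimal* in a family if $\limsup_T\mathbb EN_{T,a}/\ln T\le1/\mathcal K(\theta_a,\mu_{\max})$ for every suboptimal arm of every instance satisfying Assumption 2.

### 2.2 The trimmed likelihood ratio

For real $0\le c<k$, let $\mathcal W_k=\{w\in[0,1]^k:\sum_iw_i=k-c\}$. For $\ell\in\mathbb R^k$, define

$$\mathrm{trim}_c(\ell)=\min_{w\in\mathcal W_k}\sum_iw_i\ell_i=\max_{z\in\mathbb R}\Big\{\sum_i(\ell_i\wedge z)-cz\Big\}.\tag{3}$$

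For integer $c$, this is the sum without its $c$ largest terms. To check the second equality, note that the expression in braces is concave in $z$ and is maximized at the $(\lfloor c\rfloor+1)$-th largest $\ell_i$.

Given observations $Y_1,\dots,Y_k$, our statistic is

$$W_k(\theta)=\sup_{\eta\in\Theta}\ \mathrm{trim}_c\Big(\ln\frac{p_\eta(Y_i)}{p_\theta(Y_i)}\Big)_{i\le k}.$$

Define

$$J_\theta(x)=\sup_{\eta\in\Theta}\{\langle\eta-\theta,x\rangle-b(\eta)+b(\theta)\},\qquad Z_k=\Big\{\frac{\sum_iw_i\phi(Y_i)}{k-c}:w\in\mathcal W_k\Big\}.$$

The weighted log-likelihood ratio is linear in $w$ on a compact convex set, and is concave and continuous in $\eta$. The minimax theorem of Sion (1958) therefore gives

$$W_k(\theta)=(k-c)\min_{x\in Z_k}J_\theta(x)\le(k-c)J_\theta(\bar\phi_k),\tag{4}$$

where $\bar\phi_k$ is the average of the $\phi(Y_i)$. When the maximum likelihood estimate (MLE) $\hat\theta_k$ exists, $J_\theta(\bar\phi_k)=\mathrm{KL}(\hat\theta_k,\theta)$ and $W_k(\hat\theta_k)=0$.

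## 3 Related Work

### 3.1 Asymptotically optimal policies

Garivier and Cappé (2011) recommend $f(t)=\ln t$ in practice, although their analysis needs an added $\ln\ln t$ term. Theorem 3 shows that plain $\ln t$ is suboptimal for exponential rewards. Its proof uses an unlucky initial sample, a device that Honda and Takemura (2014) applied to Gaussian Thompson sampling.

Reduced pull counts appear in Cowan and Katehakis (2015) and Baudry et al. (2023), under sufficient conditions that are checked family by family. Qin et al. (2025) treat Maillard sampling in one-parameter families and do not analyze index policies. A recent preprint (arXiv:2612.15875) obtains optimal policies from e-values. Our question concerns the maximum likelihood index itself.

### 3.2 Deviations of likelihood ratios

For $d=1$, Chernoff's bound gives $\mathbb P(kJ_\theta(\bar\phi_k)>s)\le2e^{-s}$ in every family. The multivariate bounds of Kallenberg (1978) and Kourouklis (1984) require additional conditions. Maillard (2018), following Lai (1988), restricts the estimate to a region where $\nabla^2b$ is bounded above and below. Our lower bounds come from estimates that leave every such region.

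Chowdhury et al. (2023) give mixture confidence sets whose threshold depends on the family and the data. Chardon et al. (2026) bound the likelihood ratio in logistic regression through the sum of Shtarkov (1987). That sum is infinite in many exponential families, and Theorem 2 supplies a finite substitute.

### 3.3 Tools from other fields

Seo and Kim (2012) delete the largest log-likelihood terms to avoid spurious maxima in normal mixtures. The set $Z_k$ is a zonoid trimmed region (Koshevoy and Mosler, 1997). Poisson points under the graph of a density are a standard tool in channel simulation (Li and El Gamal, 2018).

Lemma 3 combines the sampling argument of Clarkson and Shor (1989) with Seidel's (1995) proof of the asymptotic upper bound theorem. Savings from random weights, as in Lemma 4, also occur for Voronoi diagrams (Har-Peled and Raichel, 2015).

## 4 Algorithm

Let $W_{a,k}$ be the statistic of Section 2.2 computed from the first $k$ rewards of arm $a$.

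> **Algorithm 1: Trimmed KL-UCB**
>
> **Input:** $c\ge0$, an integer $k_0>c$, and a positive nondecreasing function $f$ on $\{3,4,\dots\}$.
>
> Pull each arm $k_0$ times. At each later round $t$, pull an arm maximizing
> $$U_{t,a}=\sup\{\mu(\theta):\theta\in\Theta,\ W_{a,N_{t-1,a}}(\theta)\le f(t)\}.$$

Ties are broken arbitrarily, and $\sup\emptyset=-\infty$. The choice $c=0$ gives KL-UCB. For Gaussians, $c=0$, $k_0=2$ and $f(t)=\ln(t-1)$ give the Burnetas–Katehakis policy as stated by Cowan et al. (2018).

## 5 Performance Guarantees

**Theorem 1.** *Let $c\ge m$ and $f(t)\ge\ln t$. For every instance, every suboptimal arm $a$ and every $\varepsilon\in(0,1\wedge\Delta_a)$, we have $\mathcal K(\theta_a,\mu_{\max}-\varepsilon)>0$ and*

$$\mathbb EN_{T,a}\le\frac{f(T)}{(1-\varepsilon)\,\mathcal K(\theta_a,\mu_{\max}-\varepsilon)}+C+C\,\mathbf 1\{c=m\}\sum_{t=3}^T(1+f(t))^2e^{-f(t)}$$

*for all $T\ge3$, where $C<\infty$ does not depend on $T$ or $f$.*

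**Corollary 1 (Asymptotic optimality).** *Suppose that $c>m$ and $f(t)=\ln t$, or that $c\ge m$ and $f(t)=\ln t+3\ln\ln t$. Then the regret is $O(\ln T)$ on every instance. Under Assumption 2,*

$$\lim_{T\to\infty}\frac{\mathrm{Regret}(T)}{\ln T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K(\theta_a,\mu_{\max})}.$$

The case $d=1$, $c=0$ recovers the asymptotic result of Cappé et al. (2013). Theorem 1 rests on the next inequality, whose constants depend on neither the family nor $\theta$.

**Theorem 2.** *Let $Y_1,\dots,Y_k$ be i.i.d. from $p_\theta$ with $k>c$, and put $B_k=(225(1+k/D))^D$.*

*(a) If $\gamma=c-m>0$, then $\mathbb E\,e^{W_k(\theta)}\le c\,(\gamma^{-1}+\gamma^{-2})\,B_k$.*

*(b) If $c=m$, then $\mathbb P(W_k(\theta)>s)\le6^DB_k(1+s)^2e^{-s}$ for all $s>0$.*

For the converse we use three families, each with its full natural parameter space.

- **(E)** The exponential distributions. Here $d=1$ and $m=0$.
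- **(G)** The Gaussians with unknown mean and variance. Here $d=2$ and $m=1$.
- **(T)** For $d=2m\ge2$, let $\nu$ be Lebesgue measure on $[0,1)$ plus a unit atom at $4$. Set $\phi(y)=(\cos2\pi jy,\sin2\pi jy)_{j\le m}$ on $[0,1)$, and $\phi(4)=0$.

**Theorem 3.** *Let $c\le m<k_0$. The following statements hold for every two-armed instance of (E) or (G) with $\mu_1>\mu_2$, and for some such instance of (T) satisfying Assumption 2.*

*(a) $\mathbb EN_{T,2}=\Omega\big(T\exp(-\frac{k_0-m}{k_0-c}f(T))\big)$.*

*(b) If $c=m$ and $f(t)=\ln t$, then $\liminf_T\mathbb EN_{T,2}/\ln T>1/\mathcal K(\theta_2,\mu_1)$.*

*(c) If $c<m$ and $f(t)=o(t)$, then $\limsup_T\mathbb EN_{T,2}/\ln T>1/\mathcal K(\theta_2,\mu_1)$.*

For the Gaussian policy of Burnetas and Katehakis, part (a) gives regret $\Omega(\sqrt T)$. This decides the question left by Cowan et al. (2018).

**Corollary 2 (Exact threshold).** *Fix $d\ge1$ and $k_0>\max\{c,\lfloor d/2\rfloor\}$. With $f(t)=\ln t$, Algorithm 1 is asymptotically optimal in all families of dimension at most $d$ if and only if $c>\lfloor d/2\rfloor$. It has this property for some $f(t)=o(t)$ if and only if $c\ge\lfloor d/2\rfloor$.*

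**On reducing the count instead of trimming.** The smallest integer above $\lfloor d/2\rfloor$ is 1 for $d=1$ and 2 for $d=2$. These are the offsets used by Qin et al. (2025) and Cowan et al. (2018). One might therefore hope that subtracting $\lfloor d/2\rfloor+1$ from the count always suffices. It does not.

**Theorem 4.** *Let $\phi(y)=(y,y^2)$, $\Theta=\mathbb R^2$ and*

$$\nu=\delta_0+\sum_{j\ge1}\frac{\delta_{1/j!}}{j\ln^2(j+1)}.$$

*Run Algorithm 1 with $k_0\ge2$ and with $W_k(\theta)$ replaced by $L(k)J_\theta(\bar\phi_k)$, where $L$ is any function that is positive for $k\ge k_0$. On every two-armed instance with $\mu_1>\mu_2$, the regret is $\Omega(T/f(T))$.*

Every instance of this family satisfies Assumption 2. So with $f(t)=\ln t$, trimming two observations is asymptotically optimal, while every count correction has regret $\Omega(T/\ln T)$.

## 6 Proof Sketch

A pull of a suboptimal arm has one of three causes: the arm has few samples, its samples are atypical, or the optimal arm has a low index. The first cause gives the leading term, and the second costs a constant.

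For the third, suppose that arm 1 has $k$ samples. Its index can be low at time $t$ only if $t<e^{W_{1,k}(\theta_1)-(k-c)\kappa}$, for a constant $\kappa>0$. Theorem 2 makes these waiting times summable over $k$.

To prove Theorem 2, we use (3) to view trimming as capping each likelihood ratio at a level $M$, at a price $M^{-c}$. The expected supremum of the capped likelihood ratio is controlled by the number of small subsets that hyperplanes cut from a Poisson process. This number grows at most like $M^m\ln M$, which the price offsets when $c>m$.

For the converse, $k$ samples fall into $m$ clusters of width $\delta$ with probability of order $\delta^{k-m}$. The trimmed likelihood ratio is then at least of order $\delta^{-(k-c)}$. The resulting waiting time has infinite mean when $c\le m$.

## 7 Conclusions

The one-observation correction for one-parameter families extends to all exponential families, provided that the most influential observations are removed. The threshold is exactly $\lfloor d/2\rfloor$.

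This threshold is a worst case over families, and a particular family may need less. We have not addressed minimax regret or computation. Evaluating $W_k(\theta)$ is a convex problem, but maximizing $\mu(\theta)$ over the confidence set need not be.

## Appendix A. Proof of the Main Theorem

### A.1 Proof of Theorem 1

Put $u=\mu_{\max}-\varepsilon>\mu_a$. Lemma 1, applied to arm $a$, shows that $\mathcal K(\theta_a,u)>0$ and provides events $E_k$. Consider a pull of arm $a$ at a round $t\le T$ after initialization, with $N_{t-1,a}=k$. Each $k$ occurs for at most one such pull. There are three cases.

**Case 1: $U_{t,a}>u$ and $E_k$ holds.** Some $\theta$ with $\mu(\theta)>u$ has $W_{a,k}(\theta)\le f(T)$. Hence $(k-c)(1-\varepsilon)\mathcal K(\theta_a,u)\le f(T)$. This allows at most $1+f(T)/((1-\varepsilon)\mathcal K(\theta_a,u))$ pulls.

**Case 2: $E_k$ fails.** The expected number of these pulls is at most $\sum_k\mathbb P(E_k^c)<\infty$.

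**Case 3: $U_{t,a}\le u$.** Then $U_{t,1}\le u$ as well. Choose a closed ball in $\Theta$, centered at $\theta_1$, on which $\mu>u$. With $j=N_{t-1,1}$, every $\theta$ in this ball has $W_{1,j}(\theta)>f(t)>0$. Lemma 2 then gives $W_{1,j}(\theta_1)>f(t)+(j-c)\kappa$. The expected number of these pulls is therefore at most

$$\sum_{j\ge k_0}\ \sum_{t=3}^T\mathbb P\big(W_{1,j}(\theta_1)>f(t)+(j-c)\kappa\big).\tag{5}$$

Suppose that $c>m$. Since $f(t)\ge\ln t$, the inner sum is at most $e^{-(j-c)\kappa}\,\mathbb Ee^{W_{1,j}(\theta_1)}$. This is summable over $j$ by Theorem 2(a), because $B_j$ is polynomial in $j$.

Suppose that $c=m$. By Theorem 2(b), (5) is at most

$$\Big(6^D\sum_{j\ge k_0}B_j(1+j\kappa)^2e^{-(j-c)\kappa}\Big)\sum_{t=3}^T(1+f(t))^2e^{-f(t)},$$

and the first factor is finite.

Adding the three cases and the $k_0$ initial pulls proves the theorem. ∎

### A.2 Proofs of the corollaries

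For $f(t)=\ln t+3\ln\ln t$, the sum in Theorem 1 is $O(\ln\ln T)$. In both settings of Corollary 1, the regret is therefore $O(\ln T)$ on every instance, and (2) applies. To match (2), divide the bound of Theorem 1 by $\ln T$, let $T\to\infty$, and then let $\varepsilon\downarrow0$ using Assumption 2.

Sufficiency in Corollary 2 follows from Corollary 1. Necessity follows from Theorem 3(b) and (c), using (E) when $d=1$ and (T) in dimension $2\lfloor d/2\rfloor$ otherwise. ∎

## Appendix B. Proof of the Moment Inequality

Let $P$ be any probability measure on $\mathbb R^d$, and let $X_1,X_2,\dots$ be i.i.d. from $P$. For each $\lambda$ with $\Lambda(\lambda)=\ln\int e^{\langle\lambda,x\rangle}dP<\infty$, put $r_\lambda(x)=e^{\langle\lambda,x\rangle-\Lambda(\lambda)}$. Define

$$G_k(M)=\sup_\lambda\prod_{i=1}^k\big(r_\lambda(X_i)\wedge M\big).$$

This is lower semicontinuous in the sample, hence measurable.

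**Proposition 1.** *For all $k\ge1$ and $M\ge1$, we have $\mathbb EG_k(M)\le B_kM^m\ln(eM)$.*

### B.1 Proof of Theorem 2

Take $X_i=\phi(Y_i)$, so that $p_\eta(Y_i)/p_\theta(Y_i)=r_{\eta-\theta}(X_i)$.

**Part (a).** By (3), $e^{W_k(\theta)}\le\sup_{M>0}M^{-c}G_k(M)$. Values $M<1$ contribute at most $M^{k-c}\le1=G_k(1)$. Since $G_k$ is nondecreasing,

$$e^{W_k(\theta)}\le\sup_{M\ge1}M^{-c}G_k(M)\le c\int_1^\infty G_k(M)M^{-c-1}\,dM.$$

Take expectations and use $\int_1^\infty M^{-\gamma-1}\ln(eM)\,dM=\gamma^{-1}+\gamma^{-2}$.

**Part (b).** If $W_k(\theta)>s$, some $\eta$ has trimmed log-likelihood ratio above $s$. Let $M$ be its $(m+1)$-th largest likelihood ratio. Then $M>1$, and (3) gives $G_k(M)>e^sM^m$.

If $M\le e^s$, then $G_k(e^j)>e^{s+m(j-1)}$ for $j=\lceil\ln M\rceil\le\lceil s\rceil$. By Markov's inequality, this case has probability at most

$$B_ke^{m-s}\sum_{j=1}^{\lceil s\rceil}(1+j)\le2e^mB_k(1+s)^2e^{-s}.$$

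If $M>e^s$, then some subsample of size $m+1$ has $G_{m+1}(e^s)=e^{(m+1)s}$. This case has probability at most

$$\binom k{m+1}B_{m+1}(1+s)e^{-s}\le(2e)^DB_k(1+s)e^{-s}.$$

Here we used $B_{m+1}\le450^D$ and $\binom k{m+1}\le\binom{k+D}D\le(e(1+k/D))^D$. Finally, $2e^m+(2e)^D\le6^D$, because $m\le D-2$ and $D\ge2$. ∎

### B.2 Proof of Proposition 1

The case $M=1$ is trivial, so let $M>1$.

**Step 1: Smoothing.** Replace $X_i$ by $X_i+\sigma\xi_i$, with independent standard Gaussian vectors $\xi_i$. This adds $\sigma^2\|\lambda\|^2/2$ to $\Lambda$ and leaves its domain unchanged. For each fixed $\lambda$, the capped product converges to the original one as $\sigma\to0$. So the original supremum is at most the lower limit of the smoothed suprema. By Fatou's lemma, we may assume that $P$ has a Lebesgue density.

**Step 2: Normalizing.** Let $\mathcal G$ be the set of functions $g=e^h\wedge M$ with $h$ affine and $\int g\,dP=1$. Raising the intercept of $\ln r_\lambda$ increases $\int(r_\lambda\wedge M)\,dP$ continuously, from a value at most 1 towards $M$. Thus every $r_\lambda\wedge M$ is dominated by a member of $\mathcal G$. Set

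$$S_j=\mathbb E\sup_{g\in\mathcal G}\prod_{i\le j}g(X_i).$$

Then $\mathbb EG_k(M)\le S_k$. Moving the expectation over $X_{j+1}$ inside the supremum shows that $S_{j+1}\ge S_j$.

**Step 3: Passing to a Poisson process.** Let $\rho=k+D$. Let $\Pi$ be a Poisson process on $\mathbb R^d\times(-\infty,\ln M]$ with intensity $\iota(dx,dz)=\rho P(dx)e^zdz$. Call $A\subset\Pi$ a *lower set* if $A=\Pi\cap\{z\le h(x)\}$ for some affine $h$.

By the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4), the expected number of lower sets of size $j$ equals

$$\frac1{j!}\int\mathbb P\big(\{\zeta_1,\dots,\zeta_j\}\text{ is a lower set of }\Pi\cup\{\zeta_1,\dots,\zeta_j\}\big)\,\iota^{\otimes j}(d\zeta).$$

Write $\zeta_i=(x_i,z_i)$. Fix the $x_i$ and any $g=e^h\wedge M\in\mathcal G$. The region $\{z\le h(x)\}$ has intensity $\rho$, so it misses $\Pi$ with probability $e^{-\rho}$. The integrand is thus at least $e^{-\rho}$ whenever $z_i\le\ln g(x_i)$ for all $i$. Integrating over the $z_i$ gives at least $e^{-\rho}\rho^j\prod_ig(x_i)$.

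Take the supremum over $g$ and then integrate over the $x_i$. The expected number of lower sets of size $j$ is at least $e^{-\rho}\rho^jS_j/j!$.

Put $p=D/\rho$ and $q=1-p=k/\rho$. A Poisson variable with integer mean $k$ has median $k$ (Choi, 1994). Therefore

$$\mathbb E\sum_{A\text{ lower}}q^{|A|}\ge e^{-D}\sum_{j\ge k}\frac{e^{-k}k^j}{j!}S_j\ge\tfrac12e^{-D}S_k.\tag{6}$$

**Step 4: Counting.** Keeping each point of $\Pi$ with probability $p$ leaves a Poisson number of points, with mean $\tau=DM$. Their heights are independent of their locations. We have $\tau^m/m!\le e^DM^m$ and $1+\ln\tau\le D\ln(eM)$. By Lemma 4, the expected number of their lower faces of size $\lfloor D/2\rfloor$ is at most

$$F=\tfrac43D^2(3e)^DM^m\ln(eM).$$

If $|\Pi|<D$, there are at most $2^d$ lower sets. Otherwise Lemma 3 applies with $n=D$. The left side of (6) is thus at most $2^d+2\cdot2^D(1+k/D)^DF$. It follows that

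$$S_k\le(2e)^D(1+k/D)^D(1+4F)\le6D^2(6e^2)^D(1+k/D)^DM^m\ln(eM).$$

The inequalities $6D^2\le5^D$ and $6e^2<45$ complete the proof. ∎

## Appendix C. Proofs of the Lower Bounds

In this appendix, $\beta$ and $C$ are positive constants that may change between lines. They do not depend on $t$, $T$, $\delta$, $j$ or $j_0$. We use two standard facts.

- In a minimal family whose full natural parameter space is open, the MLE exists exactly when $\bar\phi_k$ is interior to the convex support. It then solves $\nabla b(\hat\theta_k)=\bar\phi_k$ (Barndorff-Nielsen, 1978).
- A random walk with positive drift stays positive at all positive times with positive probability.

In (E), (G) and (T), the MLE exists almost surely for $k\ge m+1$. This is clear for (E) and (G). For (T), let $h$ be a nonzero affine function that is nonnegative on the convex support. On $[0,1)$, $h\circ\phi$ is a nonzero nonnegative trigonometric polynomial of degree at most $m$. It has at most $m$ distinct zeros. Its average is positive and equals $h(\phi(4))$. Almost surely, no such $h$ vanishes at all the observations, so $\bar\phi_k$ is interior.

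### C.1 Choice of instance

We choose the instance and a level $\mu_0<\mu_2$ so that the event

$$\mathcal H=\{\text{the MLE from the first }k\text{ rewards of arm 2 has mean above }\mu_0\text{ for all }k\ge k_0\}$$

has positive probability. On $\mathcal H$, we have $U_{t,2}>\mu_0$ at every round after initialization.

**Families (E) and (G).** The mean of the MLE is the sample mean. So we may take any instance with $\mu_1>\mu_2$ and any $\mu_0<\mu_2$, with $\mu_0>0$ in (E).

**Family (T).** Take $\mu_0=2$. We have $\mu(0)=9/4$ and $\nabla b(0)=0$. Hence there is $R>0$ such that every $x$ with $\|x\|\le R$ equals $\nabla b(\theta)$ for some $\theta$ with $\mu(\theta)>2$.

Since $\int_0^1y\sin2\pi y\,dy\ne0$, we have $\nabla\mu(0)\ne0$. Choose $\theta_2$ with $\|\nabla b(\theta_2)\|<R$ and $\mu_2<9/4$. Then choose $\theta_1$ so that $\mu_1\in(\mu_2,9/4)$ is a continuity point of $\mathcal K(\theta_2,\cdot)$.

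By the strong law, there is an integer $n_0$ such that, with positive probability, the rewards of arm 2 satisfy $\|\sum_{i\le j}\phi(Y_i)\|\le(n_0+j)R$ for all $j$. If such a sequence is preceded by $n_0$ rewards equal to $4$, then $\|\bar\phi_k\|\le R$ for all $k$. Thus $\mathbb P(\mathcal H)>0$.

### C.2 The optimal arm can be abandoned

**Proposition 2.** *For all $t>2k_0$, we have $\mathbb P(N_{t,2}\ge t-k_0)\ge\beta\exp\big(-\frac{k_0-m}{k_0-c}f(t)\big)$.*

*Proof.* Let $Y_1,\dots,Y_{k_0}$ be the first rewards of arm 1. For all sufficiently small $\delta$, we construct an event of probability at least $\beta\delta^{k_0-m}$ on which:

1. $p_\theta(Y_i)\le C$ for all $i$ and all $\theta$ with $\mu(\theta)>\mu_0$;
2. some $\eta$ satisfies $p_\eta(Y_i)\ge1/(C\delta)$ for all $i$.

*Family (E).* Require $Y_i\le\delta$ for all $i$. Densities with mean above $\mu_0$ are bounded by $1/\mu_0$. Let $\eta$ have mean $\delta$.

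*Family (G).* Require $Y_1\in[\mu_0-3,\mu_0-2]$ and $|Y_i-Y_1|\le\delta\le1$. A Gaussian density is at most 1 at distance 1 or more from its mean. Let $p_\eta$ be $\mathcal N(Y_1,\delta^2)$.

*Family (T).* Require $Y_j\in[(j-\frac34)/m,(j-\frac14)/m]$ for $j\le m$, and $|Y_i-Y_1|\le\delta\le1/(4m)$ for $i>m$.

For property 1, let $\zeta(\theta)=\int_0^1e^{\langle\theta,\phi\rangle}dy$. Since $\mu(\theta)\le1+3/(1+\zeta(\theta))$, a mean above 2 forces $\zeta(\theta)<2$. Also $\zeta(\theta)\ge\frac12\int_0^1|\langle\theta,\phi\rangle|\,dy$, because $\phi$ integrates to zero. The right side is a norm of $\theta$. So these parameters form a bounded set, and their densities are uniformly bounded.

For property 2, let $Q(y)=\prod_{j\le m}\sin^2\pi(y-Y_j)$ and $\bar Q=\int_0^1Q$. As $Q$ is a trigonometric polynomial of degree $m$, some $\eta$ has $\langle\eta,\phi\rangle=(\bar Q-Q)/\delta^2$ on $[0,1)$. On that interval,

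$$p_\eta(y)=\frac{e^{-Q(y)/\delta^2}}{e^{-\bar Q/\delta^2}+\int_0^1e^{-Q/\delta^2}}.$$

The points $Y_1,\dots,Y_m$ are $1/(2m)$-separated on the circle $\mathbb R/\mathbb Z$. Hence $Q(y)\ge\beta\,\mathrm{dist}(y,\{Y_1,\dots,Y_m\})^2$ on the circle, and the denominator is at most $C\delta$. At each observation $Q\le\pi^2\delta^2$, so the numerator is at least $e^{-\pi^2}$.

*Conclusion.* On the constructed event,

$$W_{1,k_0}(\theta)\ge(k_0-c)\ln\frac1{C\delta}\qquad\text{whenever }\mu(\theta)>\mu_0.$$

Take $\delta$ to be a sufficiently small constant times $e^{-f(t)/(k_0-c)}$, so that this bound exceeds $f(t)$. The index of arm 1 is then at most $\mu_0$ up to round $t$, as long as it is not pulled again. On the independent event $\mathcal H$, arm 2 is therefore pulled in all rounds $2k_0+1,\dots,t$. ∎

### C.3 The usual exploration cost is also paid

**Proposition 3.** *If $f(t)\to\infty$ and $f(t)=o(t)$, then almost surely $\liminf_TN_{T,2}/f(\lceil T/2\rceil)\ge1/\mathcal K(\theta_2,\mu_1)$.*

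*Proof.* Fix $\varepsilon\in(0,1)$ and $\theta'$ with $\mu(\theta')>\mu_1$. Put $n_T=(1-\varepsilon)f(\lceil T/2\rceil)/\mathrm{KL}(\theta_2,\theta')$.

By (4), $W_{2,k}(\theta')\le k\,\mathrm{KL}(\hat\theta_k,\theta')$. Almost surely, this is finite for every $k\ge k_0$, and $\hat\theta_k\to\theta_2$. For all large $T$, it follows that $W_{2,k}(\theta')\le f(\lceil T/2\rceil)$ whenever $k_0\le k\le n_T$.

Suppose that $N_{T,2}<n_T$ for such a $T$. Since $n_T=o(T)$, arm 1 is pulled at some round $t\in[T/2,T]$ with $N_{t-1,1}\ge T/3$. At that round, $U_{t,1}\ge U_{t,2}\ge\mu(\theta')$.

Now fix $u\in(\mu_1,\mu(\theta'))$ and apply Lemma 1 and the Borel–Cantelli lemma to arm 1. Almost surely, for large $T$, all $k\ge T/3$ and all $\theta$ with $\mu(\theta)>u$ satisfy $W_{1,k}(\theta)\ge\beta T>f(T)$. Thus $U_{t,1}\le u$, a contradiction.

Letting $\varepsilon\downarrow0$ and $\mathrm{KL}(\theta_2,\theta')\to\mathcal K(\theta_2,\mu_1)$ along sequences finishes the proof. ∎

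### C.4 Proof of Theorem 3

Part (a) follows from Proposition 2 with $t=T$.

For (b), write $\mathcal K=\mathcal K(\theta_2,\mu_1)$ and $\mathbb EN_{T,2}=\sum_{j\ge1}\mathbb P(N_{T,2}\ge j)$. By Proposition 3, the terms with $j<\ln^2T$ sum to at least $(1/\mathcal K-o(1))\ln T$. For $\ln^2T\le j\le T-k_0$, Proposition 2 gives

$$\mathbb P(N_{T,2}\ge j)\ge\mathbb P(N_{j+k_0,2}\ge j)\ge\frac\beta{j+k_0}.$$

These terms contribute a further $(\beta-o(1))\ln T$.

For (c), first suppose that $\limsup_tf(t)/\ln t>1$. Apply Proposition 3 and Fatou's lemma at times $T=2t$, along a sequence realizing the limit superior. Otherwise $f(T)\le(1+o(1))\ln T$, and (a) gives $\mathbb EN_{T,2}\ge T^{(m-c)/(k_0-c)-o(1)}$. ∎

### C.5 Proof of Theorem 4

Put $\mu_0=\mu_2/2<1/2$. The measure $\nu$ is finite.

**Step 1: Arm 2 keeps a high index.** Suppose that its first two rewards are $1$ and $1/6$. The points $\phi(0)$ and $\phi(1/2)$ lie on opposite sides of the line through $\phi(1)$ and $\phi(1/6)$. So $\bar\phi_k$ is interior to the convex support for every $k\ge2$. The MLE then exists, and its mean is the sample mean. With positive probability, that mean stays above $\mu_0$ forever.

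**Step 2: Densities with mean above $\mu_0$ are uniformly bounded on the support.** Let $h=\ln p_\theta$, a polynomial of degree at most two. At each atom, $h(y)\le-\ln\nu(\{y\})$. If $h$ is convex, the bounds at $0$ and $1$ suffice.

Suppose that $h$ is concave. Since $\mathbb P_\theta(Y\ge\mu_0/2)\ge\mu_0/2$, some atom $y'\ge\mu_0/2$ has $h(y')\ge-C$. Fix an atom $y''\in(0,\mu_0/4]$. For $y\in[0,y'']$, we can write $y''=\lambda y+(1-\lambda)y'$ with $\lambda\in[1/2,1]$. Concavity gives

$$h(y)\le\frac{h(y'')-(1-\lambda)h(y')}\lambda\le C.$$

Only finitely many atoms exceed $y''$, so the claim follows.

**Step 3: One observation has a large likelihood ratio.** For $j\ge2$, define $\eta$ by

$$\langle\eta,\phi(y)\rangle=\big(1-(1-j!\,y)^2\big)\ln j.$$

This function equals $0$ at $y=0$ and $\ln j$ at $y=1/j!$. It is nonpositive at larger atoms, and at most $2\ln j/(j+1)\le1$ at smaller ones. Hence $e^{b(\eta)}\le e\,\nu(\mathbb R)+1$. Consequently $p_\eta(0)\ge1/C$ and $p_\eta(1/j!)\ge j/C$.

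Let $j_0\ge2$. Consider the event that the first reward of arm 1 is $1/j!$ for some $j\ge j_0$, and that its next $k_0-1$ rewards are zero. Since $p_{\theta_1}$ is bounded below on $[0,1]$, this event has probability at least $\beta/\ln j_0$. On it, Step 2 gives

$$k_0J_\theta(\bar\phi_{k_0})\ge\ln j_0-C\qquad\text{whenever }\mu(\theta)>\mu_0.$$

Let $j_0$ be the least integer with $\ln j_0>C+k_0f(T)/L(k_0)$. Then $\ln j_0=O(f(T))$, and the index of arm 1 is at most $\mu_0$ up to round $T$ unless it is pulled again. Intersecting with the independent event of Step 1 gives $\mathbb P(N_{T,2}=T-k_0)\ge\beta/f(T)$. ∎

## Appendix D. Supporting Lemmas

### D.1 Growth away from the true mean

**Lemma 1.** *Let the observations be i.i.d. from $p_{\theta_0}$. Let $u>\mu(\theta_0)$ and $\varepsilon\in(0,1)$. Then $\mathcal K(\theta_0,u)>0$, and there are events $E_k$ with $\sum_{k>c}\mathbb P(E_k^c)<\infty$ on which*

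$$W_k(\theta)\ge(k-c)(1-\varepsilon)\mathcal K(\theta_0,u)\qquad\text{whenever }\mu(\theta)>u.$$

*Proof.* Choose a closed ball in $\Theta$, centered at $\theta_0$, on which $\mu\le u$. The function $\mathrm{KL}(\theta_0,\cdot)$ is convex, vanishes at $\theta_0$, and is positive on the boundary of the ball. Hence there is $\alpha>0$ with $\mathrm{KL}(\theta_0,\theta)\ge\alpha\|\theta-\theta_0\|$ outside the ball. In particular, $\mathcal K(\theta_0,u)>0$.

Put $x_0=\nabla b(\theta_0)$. If $\|x-x_0\|\le\varepsilon\alpha$ and $\mu(\theta)>u$, taking $\eta=\theta_0$ in the definition of $J_\theta$ gives

$$J_\theta(x)\ge\mathrm{KL}(\theta_0,\theta)-\langle\theta-\theta_0,x-x_0\rangle\ge(1-\varepsilon)\mathrm{KL}(\theta_0,\theta).$$

By (4), we may take $E_k$ to be the event that all of $Z_k$ lies within distance $\varepsilon\alpha$ of $x_0$. With $\xi_i=\phi(Y_i)-x_0$,

$$\sup_{x\in Z_k}\|x-x_0\|\le\frac{\|\sum_{i\le k}\xi_i\|+c\max_{i\le k}\|\xi_i\|}{k-c}.$$

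The right side has fourth moment $O(k^{-2})$. Markov's inequality gives $\mathbb P(E_k^c)=O(k^{-2})$. ∎

### D.2 Gain from a neighborhood of the true parameter

**Lemma 2.** *Let $\mathbb B\subset\Theta$ be a closed ball of radius $R>0$ centered at $\theta_1$. There is $\kappa>0$ such that, for every sample of size $k>c$, some $\theta'\in\mathbb B$ satisfies*

$$W_k(\theta')\le\big(W_k(\theta_1)-(k-c)\kappa\big)_+.$$

*Proof.* Choose $\sigma>0$ with $\nabla^2b\succeq\sigma I$ on $\mathbb B$, and put $\kappa=\sigma R^2/2$. We may assume that $W_k(\theta_1)<\infty$. Let $x$ attain the minimum in (4) for $\theta_1$. Put $l(\theta)=\langle\theta,x\rangle-b(\theta)$, so that $J_\theta(x)=\sup_\Theta l-l(\theta)$.

Let $\theta'$ maximize $l$ on $\mathbb B$. If $\theta'$ is interior, it is a global maximizer and $J_{\theta'}(x)=0$. Otherwise, $\langle\nabla l(\theta'),\theta_1-\theta'\rangle\le0$ and strong concavity give $l(\theta')\ge l(\theta_1)+\kappa$. In both cases, the claim follows from $W_k(\theta')\le(k-c)J_{\theta'}(x)$. ∎

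### D.3 Counting lower sets

Let $V$ be a finite set of points $(x,z)\in\mathbb R^{n-1}\times\mathbb R$. Call $V$ *generic* if any $n$ of its points have affinely independent locations $x$, and no $n+1$ of them lie on the graph of an affine function. Samples from a density are generic almost surely.

A *lower set* of $V$ is a set $V\cap\{z\le h(x)\}$ with $h$ affine. A *lower face* is a subset on which $h(x)=z$, for some affine $h$ that satisfies $h(x)\le z$ on all of $V$. Let $\Phi_j(V)$ be the number of lower faces of size $j$.

**Lemma 3.** *Let $V$ be generic with $|V|\ge n\ge1$. Let $V_p$ keep each point independently with probability $p=1-q\in(0,1)$. Then*

$$\sum_{A\text{ lower set of }V}q^{|A|}\le2\Big(\frac{1+q}p\Big)^n\,\mathbb E\Phi_{\lfloor n/2\rfloor}(V_p).$$

*Proof.* For an $n$-subset $\sigma\subset V$, let $h_\sigma$ be its affine interpolant. Let $A_\sigma$ be the set of points strictly below the graph of $h_\sigma$.

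Given a lower set $A$, consider the affine functions $h$ with $h(x)\ge z$ on $A$ and $h(x)\le z$ on $V\setminus A$. They form a nonempty polyhedron in $\mathbb R^n$ that contains no line. It therefore has a vertex, which is some $h_\sigma$. Then $A=A_\sigma\cup(A\cap\sigma)$.

The set $\sigma$ is a lower face of $V_p$ with probability $p^nq^{|A_\sigma|}$. Hence

$$\sum_Aq^{|A|}\le(1+q)^n\sum_\sigma q^{|A_\sigma|}=\Big(\frac{1+q}p\Big)^n\,\mathbb E\Phi_n(V_p).$$

It remains to show that $\Phi_n\le2\Phi_{\lfloor n/2\rfloor}$. Lower faces of size $n$ correspond to the vertices of the polyhedron $\{h:h(x)\le z\text{ on }V_p\}$. By genericity, each vertex has exactly $n$ tight constraints and $n$ edges. Fix a linear functional that is nonconstant on every edge.

At each vertex, some $\lceil n/2\rceil$ edges are all increasing or all decreasing. They span a face of the polyhedron on which the vertex is the unique minimizer or maximizer. That face is defined by $\lfloor n/2\rfloor$ tight constraints, which form a lower face of $V_p$. So each lower face of that size is assigned at most two vertices. ∎

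### D.4 Lower faces under random heights

**Lemma 4.** *Let $V$ consist of $N\sim\mathrm{Poisson}(\tau)$ i.i.d. points of $\mathbb R^d\times\mathbb R$, where $\tau\ge1$. Suppose that the location and height of a point are independent and have densities. Then*

$$\mathbb E\Phi_{\lfloor D/2\rfloor}(V)\le4\cdot3^dD\,\frac{\tau^m}{m!}\,(1+\ln\tau).$$

*Proof.* If $d=2m$, then $\lfloor D/2\rfloor=m$ and $\mathbb E\Phi_m\le\mathbb E\binom Nm=\tau^m/m!$.

Now let $d=2m+1$, so that $\lfloor D/2\rfloor=m+1$. Let $s_j$ be the probability that $m+1$ i.i.d. locations can be strictly separated by a hyperplane from $j$ further ones, with $s_0=1$. We claim that

$$s_j\le\frac{4\cdot3^dD}{j+1}.\tag{7}$$

Put $r=j+m+1$. The claim is trivial if $j=0$ or $r<d$. Otherwise, view the $r$ locations as a generic subset of $\mathbb R^{d-1}\times\mathbb R$. A strictly separating hyperplane can be tilted slightly to be nonvertical. So every separable subset is a lower set of this configuration or of its reflection in the last coordinate.

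Apply Lemma 3 to both configurations, with $n=d$ and $p=q=1/2$. The number of separable subsets of size $m+1$ is at most

$$2\cdot2^{m+1}\cdot2\cdot3^d\cdot2^{-m}\binom rm=8\cdot3^d\binom rm.$$

By exchangeability, dividing by $\binom r{m+1}$ gives (7).

Suppose that a lower face of $V$ has supporting function $h$ and smallest height $z_0$. Then $h(x)\ge z_0$ on the face, while $h(x)<z_0$ at every point of height below $z_0$. Thus the locations of the face are strictly separated from the locations of all lower points.

Condition on $N$ and on the heights. The locations remain i.i.d. For each $0\le j\le N-m-1$, at most $\binom Nm$ subsets of size $m+1$ have exactly $j$ points below their lowest member. Writing $H_n$ for the harmonic numbers, with $H_n=0$ for $n\le0$, we obtain

$$\mathbb E\Phi_{m+1}\le4\cdot3^dD\;\mathbb E\Big[\binom NmH_{N-m}\Big]=4\cdot3^dD\,\frac{\tau^m}{m!}\,\mathbb EH_N.$$

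Finally, $\mathbb EH_N=\int_0^1(1-e^{-\tau u})u^{-1}du\le1+\ln\tau$. ∎

### D.5 A sufficient condition for Assumption 2

**Lemma 5.** *Suppose that $\Theta=\{b<\infty\}$ and that $\langle v,\phi(y)\rangle$ is strictly increasing in $y$ for some $v$. Then every instance satisfies Assumption 2.*

*Proof.* Let $\mathcal K_-$ be the left limit of $\mathcal K(\theta_a,\cdot)$ at $\mu_{\max}$. It is at most $\mathrm{KL}(\theta_a,\theta_1)<\infty$. Choose $\eta_j$ with $\mu(\eta_j)>\mu_{\max}-1/j$ and $\mathrm{KL}(\theta_a,\eta_j)\to\mathcal K_-$.

By the linear growth established in Lemma 1, a subsequence converges to some $\eta\in\mathbb R^d$. Fatou's lemma gives $b(\eta)<\infty$. Hence $\eta\in\Theta$, $\mu(\eta)\ge\mu_{\max}$ and $\mathrm{KL}(\theta_a,\eta)=\mathcal K_-$.

The derivative of $\mu$ at $\eta$ in direction $v$ is $\mathrm{Cov}_\eta(Y,\langle v,\phi(Y)\rangle)>0$. So $\eta$ is a limit of parameters with mean above $\mu_{\max}$, and $\mathcal K(\theta_a,\mu_{\max})\le\mathcal K_-$. The reverse inequality holds by monotonicity. ∎
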